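# Endgame Analogies and Evolutionary Stability in the Centipede Game

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Libgober (2025) show that rational players can coexist with players who use the coarsest analogy partition in a linear centipede game, where each move adds $g$ to the surplus and being preempted costs $\ell>g$. We keep their lower bound on the length of the game, admit all analogy partitions, and ask how well a population can resist entry. A population's *exposure* is the largest equilibrium advantage of a rare entrant with any model, holding play among incumbents fixed. Their stable mixture has exposure above $\ell/4$. We construct an analogy model and an equilibrium with exposure below $3g/2$, and prove that every population of analogy models has exposure above $0.15g$. The model puts roughly the last $\ell/(2g)$ of the opponent's nodes in one class. Among partitions into intervals, and as $\ell/g\to\infty$, approximately this class is necessary for exposure $o(\ell)$. If $\ell\ge 8g$ and there are at least $5\ell/g$ nodes, a two-class version drives both of their models extinct under replicator dynamics with maximal continuation. A similar model is evolutionarily stable against the correct model in long dollar games.

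## 1 Introduction

A player who reasons by analogy sorts her opponent's decision nodes into classes and learns only the average behavior in each class (Jehiel, 2005). Predictions depend on the classes, and most applications take them as given. He and Libgober (2025) propose selecting them by objective payoffs. In a centipede game, they let the correct model compete with the model that pools all of the opponent's nodes, and they find a stable population containing both.

Those two partitions are the extremes of a large family. How much more stable can a population be if it may use the others, and which partition should it use? We answer the first question up to a constant factor. We answer the second asymptotically, for partitions into intervals.

### 1.1 Summary of the Setup

We use the game and equilibrium concept of He and Libgober. Two players alternate over $K$ nodes. Each move Across adds $g$ to the total payoff, but a player loses $\ell>g$ if her opponent plays Drop immediately afterwards. As in their analysis, $g(K-2)>2\ell$.

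A population consists of finitely many analogy models, their shares, and an equilibrium. Its *exposure* is the most that a rare entrant can earn above the incumbents' average while the incumbents' play against each other stays the same. The entrant may hold any model, and any equilibrium may be played in its matches.

### 1.2 The Limits of Stability

Let the *endgame class* consist of the opponent's last $m$ nodes, where
$$m=\left\lceil \frac{(g+\ell)^2}{g(g+2\ell)}\right\rceil\approx\frac{\ell}{2g}.$$
We have three main results.

1. Every analogy model with this class in both roles has an equilibrium with exposure below $3g/2$ (Theorem 1). The stable mixture of He and Libgober has exposure above $\ell/4$.
2. Every population of analogy models has exposure at least $(1-\ln2)g/2$, so the construction is optimal within a factor of ten. Wherever exposure is $O(g)$, the correct and coarsest models together have share $O(g/\ell)$ (Theorem 2).
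3. If all classes are intervals, exposure is at least a constant times $\ell$ times the mean squared relative distance from having the endgame class. For a single resident model this remains true, up to $3g/2$, when entrants must also use interval partitions (Theorem 3).

The class works as a bargaining position. A player who pools the last $t$ nodes enters that stretch only if the opponent ends the game there with probability at most $tg/(g+\ell)$. Two such players can reach the end only if their tolerances sum to at least one. If one tolerance is well below one half, however, that class is short, and the opponent gains by sometimes dropping just before it begins. Both tolerances must therefore be near one half.

### 1.3 Applications

We then return to the two predictions in He and Libgober's analysis. Suppose $\ell\ge8g$ and $K\ge5\ell/g$, and that every match continues as long as equilibrium permits. A model with two classes, the endgame and everything before it, then takes over from any interior mixture with their two models (Proposition 2).

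In the dollar game, they find that the correct model beats the coarsest one at every share under maximal continuation. For large $K$, we give an analogy model that is at least as fit as the correct model in every equilibrium, and strictly fitter in some (Proposition 3).

### 1.4 Related Literature

The closest results are Propositions 4–6 of He and Libgober (2025). Jehiel (2005) showed that analogy classes can sustain play in centipede games and that a player can benefit from a coarse partition. Jehiel and Mohlin (2025) and Jehiel and Weber (2026) derive partitions from statistical criteria. Mengel (2012) and Heller and Winter (2016) use payoffs to study which *games* are bundled together. Heller (2015) studies the evolution of foresight in the repeated prisoner's dilemma. Saponara et al. (2025) find that optimistically biased level-$k$ reasoning can displace rational play in a centipede game. We know of no earlier result that selects among the intermediate partitions of this game by fitness.

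Several ingredients are borrowed. Holding incumbent play fixed, and testing it against an indifferent entrant, follow Dekel, Ely and Yilankaya (2007). Propositions 1 and 3 use an analogy class as a secret handshake in the sense of Robson (1990). Dropping at the rate that keeps the opponent indifferent is familiar from reputation models (Kreps and Wilson, 1982; McKelvey and Palfrey, 1992). The compatibility of tolerances resembles the demand game of Nash (1953).

## 2 Environment and Stability Concept

### 2.1 The Stage Game

There are $K=2n$ nodes. P1 moves at the odd nodes $N_1$ and P2 at the even nodes $N_2$. We say that a player *passes* when she chooses Across. A drop at an odd node $k$ pays both players $g(k-1)/2$. A drop at an even node $k$ pays P1 $g(k-2)/2-\ell$ and pays P2 $gk/2+\ell$. If nobody drops, both receive $gK/2$, and we label this ending $K+1$. Roles are assigned by a fair coin. Write
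$$\lambda=\ell/g,\qquad h^*=\frac1{1+\lambda},\qquad \kappa=1-\ln 2\approx0.307 .$$
Throughout the analysis of this game we assume $1<\lambda<n-1$, which restates the conditions of Section 1.1.

We call the players $i$ (she) and $j$ (he). Their last nodes are $e_1=K-1$ and $e_2=K$. The *depth* of $k\in N_j$ is $s(k)=(e_j-k)/2$. After dividing by $g$ and subtracting a constant that depends only on the role, $j$'s payoff from ending $k$ is
$$v_j(k)=\frac{k-e_j-1}{2}+\Big(\lambda+\frac12\Big)\mathbf 1\{k\equiv j \bmod 2\}.$$
Thus dropping at depth $s$ pays $\lambda-s$. Passing there and being preempted at once pays $-s$.

An *outcome* is a distribution $x$ on $\{1,\dots,K+1\}$, and $v_j(x)$ is the expected payoff. Node $k$ is *reached* if $R_k=\sum_{k'\ge k}x_{k'}$ is positive. For a set $C$ of nodes, $x(C)$ and $R(C)$ denote sums over $C$. We write $q_j=x(N_j)$ and $T=\max\operatorname{supp}x$.

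### 2.2 Models and Equilibrium Zeitgeists

Society consists of finitely many observable groups with positive shares $p_a$, matched uniformly at random. Players observe their role and the ending. A *model* is a set of parameters. Each parameter gives a conjectured strategy for every group and a conjectured map from strategy profiles to distributions of observations.

In an *equilibrium zeitgeist* (EZ), each group has a strategy against each group and a belief over its model. Strategies are optimal under the belief. The belief is supported on parameters that minimize the share-weighted Kullback–Leibler divergence from the group's data. This is Definition 3 of He and Libgober, with any finite number of groups.

An *analogy model* is given by two partitions $(\Pi^1,\Pi^2)$, where $\Pi^i$ partitions the opponent's nodes $N_j$. Its adherents know the game. For each group, they entertain every strategy whose drop probability is constant on each class. In an *interval model*, each class consists of consecutive nodes of $N_j$. The correct model $\Theta^\bullet$ has singleton classes, and the coarsest model $\Theta^{An}$ has one class in each role.

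Suppose $i$ believes that $j$ drops at node $k$ with probability $h_k$. Her perceived gain from passing at her node $k<e_j$ and then continuing optimally is
$$G_k=(1-h_{k+1})(1+G_{k+2}^+)-\lambda h_{k+1},\qquad G_{e_j+1}=0, \tag{1}$$
where $G^+=\max\{G,0\}$.

**Definition 1.** An outcome $x$ is *acceptable* to player $i$ with partition $\Pi$ if there are rates $h_k\in[0,1]$, with a common value $h_C$ on each class $C$, such that:

- $x(C)=h_CR(C)$ for every $C\in\Pi$;
- at each of her nodes $k<e_j$, $R_{k+1}>0$ implies $G_k\ge0$, and $x_k>0$ implies $G_k\le0$;
- $x_{K+1}=0$ if $i=2$.

### 2.3 Exposure

A *population* is a finite list of analogy models with positive shares, together with an EZ. Let $x^{ab}$ be the outcome when group $a$ is P1 and group $b$ is P2.

**Definition 2.** An *entry* is an EZ of a society with one additional group, in which the incumbents keep their relative shares and their strategies against each other. The entrant's *advantage* is its expected payoff against a random incumbent, minus the average payoff in matches between incumbents. The *exposure* $\mathrm{Exp}$ is the supremum of the advantage over all entrant models and all entries. The *interval exposure* $\mathrm{Exp}^I$ restricts the entrant to interval models.

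The advantage equals the difference in fitness, up to a term that vanishes with the entrant's share.

Let $V_j(\Pi)$ be the supremum of $v_j$ over outcomes acceptable to $i$ with partition $\Pi$. Let $V^I_j(\Pi)$ be the supremum over those that are also acceptable to $j$ with some interval partition. If $x$ is acceptable to both $\Pi^1$ and $\Pi^2$, its *gap* is
$$\gamma=[V_1(\Pi^2)-v_1(x)]+[V_2(\Pi^1)-v_2(x)].$$
For interval partitions, define $\gamma^I$ in the same way using $V^I$. Each bracket is nonnegative, and $\gamma^I\le\gamma$.

**Lemma 1.** *Outcomes $(x^{ab})$ arise in an EZ of analogy models if and only if each is acceptable to both of its players. If $\gamma^{ab}$ is the gap of $x^{ab}$, then*
$$\mathrm{Exp}=\frac g2\sum_{a,b}p_ap_b\,\gamma^{ab}.$$
*For a population with a single interval model, $\mathrm{Exp}^I=g\gamma^I/2$.*

### 2.4 Discussion

He and Libgober call a model *evolutionarily stable* against another if, for all small entrant shares, an EZ exists and the resident is weakly fitter in every EZ. No analogy model passes this test against all entrants. An immediate drop is acceptable under every partition, so in some EZ the residents earn nothing while coarse entrants cooperate among themselves.

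Exposure therefore fixes how incumbents play each other. It makes no selection in the entrant's matches. An upper bound on exposure covers every equilibrium of those matches, and a lower bound exhibits one.

## 3 Illustrative Example

Let $g=1$, $\ell=8$ and $K=40$, so that $h^*=1/9$ and $m=5$. Let $\Theta^{End}$ have two classes in each role: the opponent's first fifteen nodes and his last five.

Two adherents of $\Theta^{End}$ can play as follows. Both pass until node 39, where P1 passes with probability $1/2$. P2 drops at node 40. In her endgame class, P1 sees on average $1/2$ of a drop in $4.5$ visits. This rate of $1/9$ makes her indifferent. P2 sees $1/2$ of a drop in $5$ visits and is willing to pass.

The table gives the row model's payoff when every match continues as long as equilibrium permits. It is derived in Appendix A.6.

| | against $\Theta^\bullet$ | against $\Theta^{An}$ | against $\Theta^{End}$ |
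|---|---|---|---|
| $\Theta^\bullet$ | 0 | 23.5 | 18.5 |
| $\Theta^{An}$ | 15 | 19.5 | 17.25 |
| $\Theta^{End}$ | 10 | 21.5 | 19.25 |

We draw three observations from the example.

**(1) An analogy model invades the stable mixture.** The first two models are equally fit when the correct model has share $p=\ell/(g(K-2))=4/19$. Each then earns about $18.55$, whereas $\Theta^{End}$ earns about $19.08$.

**(2) The mixture has large exposure.** An entrant can act as a coarse player against rational incumbents and as a rational player against coarse ones. For general parameters its advantage is $p\,g(K-2-\lambda)/2=(1-p)\ell/2$. This exceeds $\ell/4$ because $p<1/2$. Here it is about $3.16$.

**(3) The endgame class limits every opponent.** An adherent enters her last class only if the drop rate there is at most $1/9$. The opponent can then drop within it with probability at most $5/9$. The proof of Theorem 1 shows that no entrant gains more than $25/36$.

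## 4 Stability across All Analogy Partitions

### 4.1 How Small Can Exposure Be?

Let $\bar m=(1+\lambda)^2/(1+2\lambda)$, so that $m=\lceil\bar m\rceil$. The endgame class $E_j$ consists of the nodes of $N_j$ with depth below $m$. Put $z=(m-1)/\lambda$. Let $x^*$ be the outcome with probability $z$ on $K$ and $1-z$ on $K-1$.

**Theorem 1.** *Take any analogy model that has the endgame class in both roles, with any partition of the earlier nodes. A population consisting of this model has an EZ with outcome $x^*$, and in that EZ $\mathrm{Exp}<3g/2$.*

The bound does not grow with $\ell$ or $K$. The next result shows that its order cannot be improved, whatever partitions are used and however they are mixed. Let $w(\Pi)$ be the largest difference in depth between two nodes in the same class of $\Pi$.

**Theorem 2.** *For every population of analogy models and each role $i$:*

1. $\mathrm{Exp}\ge\kappa g/2$.
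2. $\mathrm{Exp}\ge(\kappa\ell/2)\,\pi$, *where $\pi$ is the total share of groups that use the coarsest partition in role $i$.*
3. $\displaystyle \mathrm{Exp}\ge\frac{\ell}{50}\sum_a p_a\Big[\big(\kappa-w(\Pi^i_a)/\lambda\big)^+\Big]^2 .$

The correct model has $w=0$. Parts 2 and 3 therefore bound the combined share of $\Theta^\bullet$ and $\Theta^{An}$ by an absolute constant times $\mathrm{Exp}/\ell$.

### 4.2 Which Partitions Resist Entry?

For a partition $\Pi$ of $N_j$, measure its distance from having the endgame class by
$$\delta(\Pi)=\min\Big\{1,\ \min_{C\in\Pi}\frac{|C\,\triangle\,E_j|}{m}\Big\}.$$
Let $q_1^{ab}$ be the probability that P1 drops under $x^{ab}$, and define
$$\mathcal D=\sum_{a,b}p_ap_b\Big[\delta(\Pi^1_a)^2+\delta(\Pi_b^2)^2+\big(q_1^{ab}-\tfrac12\big)^2\Big].$$

**Theorem 3.** *There is an absolute constant $c>0$ such that:*

1. *Every population of interval models has $\mathrm{Exp}\ge c\,\ell\,\mathcal D$.*
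2. *Every population consisting of a single interval model has $\mathrm{Exp}^I\ge c\,\ell\,\mathcal D-3g/2$.*

To read the theorem, let $\ell/g\to\infty$, with $K$ varying in any admissible way. Suppose a resident interval model limits the advantage of every interval entrant to $o(\ell)$. In each role it must then have a class that differs from the last $\ell/(2g)$ nodes in only $o(\ell/g)$ places. Each player must also be the one who drops with probability tending to one half. These conclusions hold even though the two roles may use unrelated partitions. By Theorem 1, the exact endgame class protects the resident against entrants of every kind.

## 5 Competition with the Correct Model

### 5.1 Extinction in the Centipede Game

He and Libgober show that neither of $\Theta^\bullet$ and $\Theta^{An}$ is evolutionarily stable against the other. A smaller error breaks this symmetry. Let $\Theta^{min}$ have the endgame class in both roles and singleton classes elsewhere.

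**Proposition 1.** *Suppose $\ell\ge8g$. At any positive shares of $\Theta^{min}$ and $\Theta^\bullet$, the model $\Theta^{min}$ is weakly fitter in every EZ and strictly fitter in some EZ. Hence $\Theta^{min}$ is evolutionarily stable against $\Theta^\bullet$, and the converse fails.*

Now let $\Theta^{End}$ have two classes in each role, $E_j$ and $N_j\setminus E_j$. Under *maximal continuation*, each match has the mutually acceptable outcome with the latest expected ending. For $\Theta^\bullet$ and $\Theta^{An}$, this is the selection that He and Libgober use.

**Proposition 2.** *Suppose $\ell\ge8g$ and $K\ge5\ell/g$. Under maximal continuation, the replicator dynamics on $\{\Theta^\bullet,\Theta^{An},\Theta^{End}\}$ converge from every interior state to the state in which everyone holds $\Theta^{End}$.*

The early class lets $\Theta^{End}$ play for a long time against rational opponents. The endgame class keeps those opponents out of the final rounds.

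### 5.2 The Dollar Game

In the dollar game (Reny, 1993), as specified by He and Libgober, a drop at node $k$ pays $k$ to the mover and $0$ to the other player. If nobody drops, payoffs are $(K+2,0)$. Their comparison of two models suggests that analogy reasoning should disappear from this game. That conclusion depends on the partition.

Let $M=\lceil K/4\rceil$. In each role, let $\Theta^{Dol}$ pool the opponent's nodes $k$ with $K-2M-1\le k\le K-1$ and leave the rest as singletons. It thus pools about the second half of the game.

**Proposition 3.** *Consider the dollar game with $K$ sufficiently large.*

1. *A population consisting of $\Theta^{Dol}$ has an EZ with fitness at least $K/2-1$ and exposure $O(\sqrt K)$.*
2. *At any positive shares of $\Theta^{Dol}$ and $\Theta^\bullet$, the model $\Theta^{Dol}$ is weakly fitter in every EZ and strictly fitter in some EZ.*

## 6 Concluding Discussion

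In the linear centipede game, the smallest exposure available to analogy reasoners is of order $g$. When $\ell/g$ is large, attaining this order leaves almost no room for rational players or for the coarsest partition. Among interval partitions it requires a final class whose length is set by $\ell/g$, whatever the length of the game.

The analysis has three limits. Theorem 3 does not classify partitions with non-interval classes, for which our only lower bounds are those of Theorem 2. The lower bounds for mixed populations use entrants that need not be analogy reasoners and that may treat each incumbent group differently. Finally, the mover's payoff grows linearly in both games, and our proofs rely on this. Centipede games with exponential growth remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

For an analogy model, the weighted divergence is a constant plus a positive combination of terms
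$$-x(C)\ln h_C-(R(C)-x(C))\ln(1-h_C),$$
with one term for each opposing group, role and class. The rates vary independently. So the minimizers have $h_C=x(C)/R(C)$ on reached classes and are unrestricted on the others.

A belief that mixes over the unrestricted rates adds nothing. Unreached classes lie after $T$, so they affect incentives at reached nodes only through the gain from passing at the player's first node $t\ge T$. Under any mixture, this gain lies between its values when the unrestricted rates all equal $1$ and all equal $0$. By continuity, some common rate gives the same gain.

A reached node also has positive subjective probability, since every earlier node of the opponent is in a class with rate below one. An optimal strategy must therefore obey the signs of $G$ at reached nodes, and P2 must drop at $K$ if it is reached. Thus EZ outcomes are acceptable to every analogy player, whatever model the opponent holds.

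Conversely, given an acceptable outcome, let the player drop with probability $x_k/R_k$ at reached nodes and act optimally elsewhere. This strategy is optimal. Different ordered pairs of groups involve different coordinates of strategies and conjectures, so their outcomes can be chosen independently and do not depend on shares.

An entrant in role $j$ can therefore obtain at most $V_j(\Pi_a^i)$ against group $a$. An entrant whose only parameter makes observations independent of strategies finds every strategy optimal, so it can approach all these bounds at once. Averaging over roles and groups gives the formula for $\mathrm{Exp}$.

Against a single resident, an interval entrant can choose its two partitions separately and drop at once against itself. This gives the formula for $\mathrm{Exp}^I$. ∎

### A.2 Preliminary Results

By (1), each $G_k$ is nonincreasing in every rate, and
$$h_{k+1}\le h^*\ \Rightarrow\ G_k\ge0,\qquad\quad G_k\le G_{k+2}^++1-(1+\lambda)h_{k+1}. \tag{2}$$
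If all rates after $k$ equal $h^*$, then $G_k=0$.

Suppose $x_{K+1}=0$. Then $q_1+q_2=1$ and $v_j(x)\le q_j\lambda$. Moreover, if $k_0\in N_j$ has depth $t$,
$$\sum_{k\ge k_0}x_kv_j(k)=R_{k_0}(\lambda-t)+\sum_{k\in N_i,\ k>k_0}\big(R_k-(1+\lambda)x_k\big). \tag{3}$$
This holds because, relative to dropping at $k_0$, player $j$ gains $1$ for each later pass by $i$ and loses $\lambda$ if she drops.

**Lemma A.1.** *Let $x$ be acceptable to $i$ with rates $h$, and let $r\ge0$ be an integer.*

*(a) If $r\le n-1$, the sum of $h_k$ over reached nodes of $N_j$ with depth below $r$ is at most $r/(1+\lambda)$.*

*(b) If $U$ is a union of classes whose nodes all have depth below $r$, then $x(U)\le r/(1+\lambda)$.*

*(c) If $E_j$ is a class and is reached, its rate is at most $h^*$.*

*Proof.* (a) Assume the sum is nonempty, and let $\tau$ be $j$'s last reached node. Each $k$ in the sum has $G_{k-1}\ge0$, so (2) gives $(1+\lambda)h_k\le1+G^+_{k+1}-G^+_{k-1}$. There are $r-s(\tau)$ terms, and $G^+_{\tau+1}\le s(\tau)$ by (2). Summing proves the claim.

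(b) We have $x(U)=\sum_{k\in U}R_kh_k$, so (a) applies if $r\le n-1$. If $r\ge n$, the bound exceeds one.

(c) First note that $2\le m<1+\lambda<n$. Indeed, $m=2$ if $\lambda\le2$, and $\bar m<\lambda$ if $\lambda\ge2$. So $i$ moves just before the first node of $E_j$. If the rate exceeded $h^*$, backward induction with (2) would give $G_k<0$ just before each node of $E_j$. The class would then not be reached. ∎

A *plan* for $j$ is a vector $y\ge0$ on $N_j$ with total mass at most one. It gives the probability that he drops at each node when $i$ passes at all her nodes before $e_j$. Its outcome puts the remaining mass on $e_j+1$, and its value is $v(y)=\sum_k y_k(\lambda-s(k))$. With $S_k=1-\sum_{k'<k}y_{k'}$, its rate on a class $C$ is $y(C)/\sum_{k\in C}S_k$, where $0/0=0$.

Call a plan *tolerated* if these rates make every $G_k$ nonnegative. Call it *safe* if they are all at most $h^*$. A safe plan is tolerated, and the outcome of a tolerated plan is acceptable to $i$.

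**Lemma A.2.** *Some plan is safe against every partition and has value at least $\kappa\lambda$.*

*Proof.* Let $j$ drop with conditional probability $h^*$ at each of his last $r$ nodes. This is safe. Its value satisfies $A_0=0$ and $A_{r+1}=h^*(\lambda-r)+(1-h^*)A_r$. With $L=\lambda+1/2$, the solution is
$$A_r=2L\big(1-(1+1/\lambda)^{-r}\big)-r\ \ge\ \psi(r):=2L(1-e^{-r/L})-r,$$
where we used $\ln(1+1/\lambda)\ge1/L$. The function $\psi$ has maximum $\kappa L$ at $L\ln2$. Within distance $1/2$ of that point, $|\psi''|\le e^{1/(2L)}/L<1$. The nearest integer $r$ is below $n$ and gives $A_r\ge\kappa L-1/8>\kappa\lambda$. ∎

**Lemma A.3.** *Let $x$ be acceptable to both players, and let $t\in\{T,T+1\}$ have the parity of $i$. Then*
$$V_j(\Pi^i)-v_j(x)\ge\sum_{k\in N_i}x_k\,\frac{t-k}2 .$$

*Proof.* Let $h$ be $i$'s rates and let $Q=\{t,t+2,\dots,e_j+1\}$. For $\sigma\in\Delta(Q)$, let $x^\sigma$ agree with $x$ on $N_j$ and spread the remaining mass $q_i$ according to $\sigma$. Then $R^\sigma_k\ge R_k$ for all $k$.

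Set $h^\sigma_C=x(C)/R^\sigma(C)$ if $x(C)>0$, and $h_C^\sigma=0$ otherwise. These rates fit $x^\sigma$, are continuous in $\sigma$, and satisfy $h^\sigma\le h$. Hence $G_k(h^\sigma)\ge G_k(h)\ge0$ at each of her nodes $k<t$.

Let $B(\sigma)$ be the set of $k\in Q$ such that $G_k(h^\sigma)\le0$ and $G_{k'}(h^\sigma)\ge0$ for all earlier $k'\in Q$. This set is nonempty, and $B$ has a closed graph. Kakutani's theorem gives a $\sigma$ supported on $B(\sigma)$. The outcome $x^\sigma$ is then acceptable to $i$. It leaves $j$'s drops unchanged and moves all other mass to $t$ or later, which gives the bound. ∎

### A.3 Proof of Theorem 1

Since $2\le m<1+\lambda$, we have $0<z<1$. Under $x^*$, all earlier classes have rate zero. P1's endgame rate is $z/(m-1+z)=h^*$, so she is willing to pass everywhere and to drop at $K-1$. P2's endgame rate is $(1-z)/m$, which is at most $h^*$ exactly when $m\ge\bar m$. Thus $x^*$ is acceptable to both.

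Now take any outcome acceptable to a resident in role $i$. Conditional on reaching $E_j$, Lemma A.1(c) shows that $j$ drops with probability at most $mh^*$. He therefore earns at most $\lambda mh^*$. If the game ends earlier, he earns at most $\lambda-m$. This is also at most $\lambda mh^*$, because $m(1+2\lambda)\ge\lambda(1+\lambda)$. Hence $V_j\le\lambda mh^*$ in both roles.

Since $v_1(x^*)+v_2(x^*)=\lambda-1+z$,
$$\gamma\le\frac{2\lambda m}{1+\lambda}-\lambda+1-\frac{m-1}{\lambda}
=1+(m-\bar m)\frac{(2\lambda+1)(\lambda-1)}{\lambda(1+\lambda)}<3 .$$
Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 2

By Lemma 1, it suffices to bound the gap of each outcome $x$ that is acceptable to both players. Lemma A.2 gives, for either player,
$$V_i-v_i(x)\ge(\kappa-q_i)^+\lambda. \tag{4}$$

*Part 1.* Name the players so that $T\in N_j$. Lemma A.3 with $t=T+1$ gives $V_j-v_j(x)\ge q_i$. Adding (4) and using $\lambda>1$ yields $\gamma\ge\kappa$.

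*Part 2.* Suppose $i$ has the coarsest partition. The plan that drops surely at $e_j$ has rate $1/n<h^*$ and value $\lambda$. So $V_j-v_j(x)\ge q_i\lambda$, and adding (4) yields $\gamma\ge\kappa\lambda$.

*Part 3.* Let $w=w(\Pi^i)$. We show that $\kappa\lambda-w\le5\sqrt{\gamma\lambda}$, which gives the claim. This is immediate if $\gamma\ge\kappa\lambda$, so assume $\gamma<\kappa\lambda$. Then $q_j>0$ by (4).

Let $s_0$ be the depth of $j$'s last reached node. Since $v_j(x)\le q_j\lambda-s_0$, Lemma A.2 gives
$$q_j\lambda\ge\kappa\lambda+s_0-\gamma .$$
Lemma A.3, with the players exchanged, gives $\sum_{k\in N_j}x_k(s(k)-s_0)\le\gamma$. So for an integer $u\ge1$, the mass of $j$'s drops at depth $s_0+u$ or more is at most $\gamma/u$. The classes containing his other drops lie at depths below $s_0+u+w$. By Lemma A.1(b),
$$q_j\lambda\le\gamma\lambda/u+s_0+u+w .$$
Taking $u=\lceil\sqrt{\gamma\lambda}\,\rceil$ gives $\kappa\lambda-w\le\gamma+2\sqrt{\gamma\lambda}+1$. Finally, $\gamma\le\sqrt{\gamma\lambda}$ by assumption, and $1\le2\sqrt{\gamma\lambda}$ by Part 1. ∎

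### A.5 Proof of Theorem 3

We first show that interval entrants can carry out the plans we need, at a bounded cost.

**Lemma A.4.** *Let $i$ have an interval partition $\Pi$. Suppose that $j=1$ and $y$ is tolerated, or that $j=2$ and $y$ is safe. Then $V_j^I(\Pi)\ge v(y)-3$.*

*Proof.* *Removing early drops.* Suppose the first node $k$ in the support of $y$ pays less than $v(y)$. Then $y_k<1$. Delete it and divide the rest of $y$ by $1-y_k$. This raises the value and leaves the rates of other classes unchanged.

In the class of $k$, let $\nu$ count the nodes up to and including $k$. Let $Y$ and $Z$ be the sums of $y$ and $S$ over its later nodes. Its rate changes from
$$\frac{y_k+Y}{\nu+Z}\quad\text{to}\quad\frac{Y}{\nu(1-y_k)+Z},$$
which is no larger because $y_k+Y\le1$. By repeating this step, we may assume that every node in the support has depth at most $\lambda-v(y)$. Scaling $y$ by $\theta\in[0,1]$ also raises no rate.

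*A family of outcomes acceptable to $i$.* If $j=1$, let $x^\theta$ be the outcome of $\theta y$. Then $x^0$ ends at $K$ and $v_1(x^1)=v(y)$.

If $j=2$, let $C$ be the class containing $K$, and put $\zeta=\min\{1,(|C|-1)/\lambda\}$. Let $x^0$ put $\zeta$ on $K$ and $1-\zeta$ on $K-1$. Let $x^\theta$ equal $\theta y$ before $C$ and distribute the remaining mass as $x^0$ does. Assign rate $h^*$ to unreached classes. All of P1's rates are then at most $h^*$, and the rate of $C$ equals $h^*$ if $\zeta<1$. So $x^\theta$ is acceptable to her. Conditional on reaching $C$, the safe plan $y$ pays at most $\min\{\lambda,|C|\}$, while $x^0$ pays $\zeta(1+\lambda)-1\ge\min\{\lambda,|C|-2\}$.

In both cases, $v_j(x^1)\ge v(y)-2$ and $v_j(x^0)\ge-1$.

*A partition for $j$.* The outcome $x^0$ is acceptable to $j$ with the coarsest partition, whose rate is at most $1/n$. We are done if $v_j(x^0)\ge v(y)-3$.

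Otherwise, take the integer $t$ with $v(y)-3<\lambda-t\le v(y)-2$. Then $2\le t<1+\lambda<n$. By continuity, some $\theta$ has $v_j(x^\theta)=\lambda-t$. Under $x^\theta$, player $j$'s node $k_0$ of depth $t$ is reached surely. Let him pool all of $i$'s nodes after $k_0$ and keep the earlier ones as singletons. By (3), the pooled class has rate exactly $h^*$. He is therefore indifferent from $k_0$ onward, apart from P2's drop at $K$, and he is willing to pass earlier. So $x^\theta$ is acceptable to him. ∎

Fix $x$ acceptable to two interval partitions. Put $\Gamma=\gamma^I+3$ and $\varepsilon=\Gamma/\lambda$. We will prove that
$$\delta(\Pi^1)^2+\delta(\Pi^2)^2+(q_1-\tfrac12)^2=O(\varepsilon). \tag{5}$$
All implied constants are absolute. Part 2 of the theorem follows from (5) and Lemma 1. Part 1 also follows, because $\gamma^I\le\gamma$ and $\gamma\ge\kappa$ imply $\Gamma\le11\gamma$.

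The left side of (5) is bounded, so we may assume that $\varepsilon$ is below a small absolute constant. By Lemma A.4, every safe plan for $j$ satisfies
$$v(y)\le v_j(x)+\Gamma\le q_j\lambda+\Gamma. \tag{6}$$
Lemma A.2 then gives $v_j(x)>0$ and $1/4\le q_j\le3/4$ for both players. Endings $1$ and $2$ have $v_1<0$, so node $3$ is reached.

**Step 1: P2 drops late.** Let $y$ be the restriction of $x$ to $N_1$. We claim that P2 tolerates this plan. Let $\bar h$ equal P2's rates on reached classes and zero on the others. The rates of $y$ are at most $\bar h$, so it suffices to show that $G_k(\bar h)\ge0$ for every even $k<K$.

Let $C$ be the class of $k+1$. If $\bar h_C\le h^*$, apply (2). Otherwise $C$ is reached. So is $f$, its first node other than node $1$, because $C$ is an interval and node $3$ is reached. Thus $G_{f-1}(\bar h)\ge0$. Since $\bar h_C>h^*$, the second inequality in (2) carries nonnegativity forward through $C$ to $G_k$. This proves the claim.

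Lemma A.4 now gives
$$\sum_{k\in N_2}x_ks(k)=v(y)-v_1(x)\le\Gamma. \tag{7}$$

**Step 2: Late drops require a long final class.** Fix $j$, and suppose that for an absolute constant $c_1\ge1$,
$$\sum_{k\in N_j}x_k\min\{s(k),\lambda\}\le c_1\Gamma. \tag{8}$$
Call $r\in\{0,\dots,n\}$ a *boundary* if the nodes of depth below $r$ form a union of classes of $\Pi^i$. By Lemma A.1(b) and (8), each boundary $r\ge1$ satisfies
$$q_j\le\frac r{1+\lambda}+\frac{c_1\Gamma}{\min\{r,\lambda\}} .$$
Let $r$ be the least boundary that is at least $8c_1\Gamma$. It exists because $8c_1\Gamma\le\lambda$ for small $\varepsilon$. Let $d<8c_1\Gamma$ be the preceding boundary, so the depths $d,\dots,r-1$ form a class $C$. Since $q_j\ge1/4$, the last display gives first $r\ge\lambda/8$ and then $q_j\lambda\le r+8c_1\Gamma$.

Consider the plan that drops only at depth $d$, with probability $\beta=\min\{1,(r-d)/(1+\lambda)\}$. It is safe and has value $A=\beta(\lambda-d)$. By (6) and $q_j\le3/4$, we have $\beta<1$ for small $\varepsilon$. Hence $A=r-d-\beta(1+d)$ lies in $[r-2d-1,\,r]$. Using (6) again,
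$$r=q_j\lambda+O(\Gamma),\qquad A=q_j\lambda+O(\Gamma). \tag{9}$$

**Step 3: Under (8), $q_j\ge1/2-O(\sqrt\varepsilon)$.** Let $\Delta=\lambda-r-A$, so $\Delta\ge\lambda-2r$. By (9), it suffices to show that $\Delta\le O(\sqrt{\Gamma\lambda})$. Assume $\Delta>0$ and put $u=\lceil\Delta/2\rceil$, so that $r+u\le\lambda+1<n$.

Precede the plan of Step 2 by drops with conditional probability $h^*$ at depths $r,\dots,r+u-1$. These nodes lie before $C$, so the new plan is safe. Adding the drops one at a time gives values
$$A_0=A,\qquad A_{s+1}-A_s=h^*\big(\Delta-s-(A_s-A)\big).$$
By induction, $0\le A_s-A\le s$, and for $s<u$ the increment lies between $h^*(\Delta-2s)>0$ and $1$. Therefore
$$A_u-A\ge h^*u(\Delta-u+1)\ge h^*\Delta^2/4 .$$
By (6) and (9), the left side is $O(\Gamma)$. This gives the bound on $\Delta$.

**Step 4: P1 drops late.** By (7), Step 2 applies to $j=2$ with $c_1=1$. Take the resulting $C$, $d$ and $r$. For small $\varepsilon$, (9) gives $r<\lambda<n-1$.

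P2's drops before $C$ have mass at most $\Gamma/r$. His drops after $C$ have mass at most $d/(1+\lambda)$, by Lemma A.1(b). So $x(C)\ge q_2-O(\varepsilon)$.

By (7) and $q_2\ge1/4$, some node of $N_2$ with depth at most $4\Gamma$ is reached. Hence at least $r-O(\Gamma)$ nodes of $C$ are reached, and Lemma A.1(a) gives $h_C\le(1+O(\varepsilon))/\lambda$. It follows that
$$R(C)=x(C)/h_C\ge r-O(\Gamma),\qquad\text{so}\qquad\sum_{k\in C}(1-R_k)=O(\Gamma).$$
A drop by P1 at depth $s$ precedes at least $\min\{s,r\}-d$ nodes of $C$. Thus $\sum_{k\in N_1}x_k\min\{s(k),r\}=O(\Gamma)$. Since $r\ge\lambda/8$, this is (8) for $j=1$.

**Step 5: Conclusion.** Steps 2 and 3 now apply to both players. Since $q_1+q_2=1$, both probabilities equal $1/2+O(\sqrt\varepsilon)$. By (9), each partition has a class with $d=O(\Gamma)$ and $r=\lambda/2+O(\lambda\sqrt\varepsilon)$. Also $\lambda/2<m<\lambda/2+2$. Hence $|C\triangle E_j|\le d+|r-m|=O(m\sqrt\varepsilon)$, which proves (5). ∎

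### A.6 Proofs of Propositions 1 and 2

We use two observations about outcomes acceptable to both players.

- If $T\ge2$, then $T$ is not a singleton class for the player who moves at $T-1$. Otherwise its rate would be one and she would not pass.
- A correct player has correct beliefs at all reached nodes. His objective continuation payoff at a reached node is therefore at least his payoff from dropping there.

**Lemma A.5.** *Let $\lambda\ge8$. If $i$ has the class $E_j$ and $j$ is correct, then no outcome acceptable to both reaches $E_j$.*

*Proof.* Let $r_s$ be the probability of reaching $j$'s node of depth $s$, and let $Y=x(E_j)$. For $s<m$, player $i$ drops after that node with probability at least $r_s-Y$. The second observation and (3) give
$$\sum_{t<s}r_t-\lambda(r_s-Y)\ge0 .$$
With $\rho=1+1/\lambda$, induction yields $r_s\le\rho^sY$. So $R(E_j)\le\lambda(\rho^m-1)Y$.

If $E_j$ is reached, then $Y>0$, and Lemma A.1(c) gives $R(E_j)\ge(1+\lambda)Y$. Hence $\rho^m\ge1+\rho$. But $m<\lambda/2+2$ implies $\rho^m<\sqrt e\,\rho^2$, which is below $1+\rho$ for $1\le\rho\le9/8$. ∎

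*Proof of Proposition 1.* By Lemma A.5 and the first observation, every match that involves a correct player ends at node $1$, where both players earn zero. Two adherents of $\Theta^{min}$ have a nonnegative total payoff in every outcome. By Theorem 1 they can play $x^*$, where the total is positive. ∎

*Proof of Proposition 2.* The hypotheses give
$$\lambda+1<2m<\lambda+4,\qquad z<\bar m/\lambda<3/5,\qquad n-m>1+\lambda .$$
The outcomes under maximal continuation are as follows, where a number denotes a sure ending.

| P1 \ P2 | $\Theta^\bullet$ | $\Theta^{An}$ | $\Theta^{End}$ |
|---|---|---|---|
| $\Theta^\bullet$ | $1$ | $K-1$ | $K-2m-1$ |
| $\Theta^{An}$ | $K$ | $K$ | $K$ |
| $\Theta^{End}$ | $K-2m$ | $x^*$ | $x^*$ |

To check acceptability, give unreached classes rate one. In each sure outcome after node $1$, the preempted player's only positive rate on a reached class is $1/n$ or $1/(n-m)$, and both are below $h^*$. The player who drops does so at $K$ or just before an unreached class. The outcome $x^*$ is acceptable to $\Theta^{End}$ by Theorem 1, and to a coarse P2 because $(1-z)/n<h^*$.

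To check maximality, use $T\le K$, the first observation and Lemma A.5 for the sure outcomes. In the remaining two cells, Lemma A.1(c) gives $(1+\lambda)x_K\le R(E_2)\le m-1+x_K$. So $x_K\le z$, and $x^*$ is the unique maximizer.

The payoff of model $a$ against model $b$ is $\frac g2(W_{ab}+K-1-\lambda)$, where $W_{ab}=v_1(x^{ab})+v_2(x^{ba})$:

| $W$ | $\Theta^\bullet$ | $\Theta^{An}$ | $\Theta^{End}$ |
|---|---|---|---|
| $\Theta^\bullet$ | $1+\lambda-K$ | $2\lambda$ | $2\lambda-2m$ |
| $\Theta^{An}$ | $-1$ | $\lambda$ | $z(1+\lambda)-1$ |
| $\Theta^{End}$ | $-2m-1$ | $(2-z)\lambda$ | $\lambda-1+z$ |

The third row strictly exceeds the first in columns 1 and 3. It strictly exceeds the second in columns 2 and 3. It also strictly exceeds the mixture of the first two rows with weights $(2/5,3/5)$ in every column. In column 1 this holds because $\frac25(K-2-\lambda)\ge\lambda+4>2m$, and in column 2 because $z<3/5$.

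Let $f_a$ denote fitness. The replicator equation is $\dot p_a=p_a(f_a-\sum_bp_bf_b)$. The last comparison makes $p_\bullet^{2/5}p_{An}^{3/5}/p_{End}$ decay exponentially, so $p_\bullet p_{An}\to0$. Moreover,
$$\frac{d}{dt}\ln\frac{p_{End}}{1-p_{End}}=\frac{p_\bullet(f_{End}-f_\bullet)+p_{An}(f_{End}-f_{An})}{p_\bullet+p_{An}} .$$
Near $p_{End}=1$, both fitness differences are bounded below by a positive number. At every other point with $p_\bullet p_{An}=0$, the right side is continuous, and it is positive by the first two comparisons. By compactness it is bounded below by a positive constant near that whole set. Hence $p_{End}\to1$. ∎

### A.7 Proof of Proposition 3

The argument of Lemma 1 and the two observations of Appendix A.6 carry over, with incentives computed from the dollar payoffs. The first node $f$ of the pooled class satisfies $K/2-2\le f\le K/2$.

*Play between adherents.* Both pass until $K-2$. There P2 passes with probability $\zeta=2M/(K-2)\in[1/2,1]$, and P1 then drops at $K-1$. P2's pooled rate is $\zeta/(M+\zeta)=2/K$. P1's is $(1-\zeta)/M\le2/K$. For $k\le K-2$ we have $(1-2/K)(k+2)\ge k$, with equality at $K-2$. So the passes and P2's mixture are optimal. P1's drop is optimal if she assigns rate one to the unreached node $K$. Fitness is at least $(K-2)/2$.

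*A bound for every opponent.* Take an outcome acceptable to an adherent in which her pooled class is reached. Let $h$ be its rate and $\tau$ its last reached node. Some optimal pure continuation for her passes at $\tau-1$, and there are two cases.

- It drops at a later node $k$. Then $k-1$ is in the pooled class and $(1-h)k\ge k-2$, so $h\le2/\tau$.
- It never drops. Then she is P1, and passing to the end is optimal from each of her nodes. At node $k=K-1-2s$ with $s=\lfloor\sqrt K\rfloor$, this gives $k\le(1-h)^s(K+2)$. So $hs\le(2s+3)/k$.

In both cases
$$\tau h\le2+O(K^{-1/2}). \tag{10}$$
If she is P1 and node $K$ is reached, her pass at $K-1$ implies that the rate at $K$ is at most $3/(K+2)$. If she is P2, she drops at $K$. Conditional on reaching $f$, the opponent therefore earns at most
$$\tau h\Big(\frac{\tau-f}{2}+1\Big)+3\le\tau-f+O(\sqrt K). \tag{11}$$
This is at most $K/2+O(\sqrt K)$. Endings before $f$ pay him at most $K/2$. This proves Part 1.

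*A correct opponent.* Suppose the pooled class is reached against a correct opponent. His payoff conditional on reaching $f$ is at least $f$, so (11) gives $\tau\ge K-O(\sqrt K)$. By (10), $h\le2/K+O(K^{-3/2})$. Conditional on reaching $f$, he therefore drops with probability at most $h(M+1)+3/(K+2)\le1/2+o(1)$.

Since P2 drops at $K$, the remaining probability falls on drops by the adherent. Let $k$ be her first node after $f$ with $x_k>0$. Either $k\ge K-1$, or optimality gives $k\ge(1-h)(k+2)$. In both cases $k\ge K-O(\sqrt K)$.

Between $f$ and $k$ only the opponent drops. So conditional on reaching $k$, he still drops with probability at most $1/2+o(1)$. His pass at $k-1$ then earns at most $K/2+o(K)$, which is below $k-1$ for large $K$. This contradicts optimality.

The pooled class is therefore never reached against a correct opponent. By the first observation, every match involving a correct player ends at node $1$ and pays $1/2$ on average over roles. A match between adherents pays at least $1/2$ on average in every EZ, and at least $K/2-1$ in the EZ constructed above. This proves Part 2. ∎
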